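\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Q}{\mathbb Q}
\newcommand{\CSP}{\operatorname{CSP}}

\title{Horn versus full first-order over the rationals:\\ a proof in three formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodirsky, Jonsson, and von Oertzen proved the following about first-order
expansions $\Gamma$ of $(\Q;+)$. If some relation of $\Gamma$ has no
quantifier-free Horn definition, and some non-empty relation of $\Gamma$
omits the zero tuple, then every relation that is first-order definable in
$(\Q;+)$ is primitive positive definable in $\Gamma$. Their proof relies on
the classification of equality constraint languages, and they treat the affine
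structure $(\Q;x-y+z)$ by a second, different argument.

We give a short, self-contained proof of both theorems. The first follows from
three explicit formulas and the fact that $m$ lines cannot cover an
$(m+1)\times(m+1)$ grid. The second follows from the first by a substitution.
For finite signatures we also recover the two dichotomies between P and
NP-hard constraint satisfaction problems.
\end{abstract}

\section{Introduction}

A constraint satisfaction problem (CSP) asks whether variables can be given
values that meet a list of constraints, each built from a fixed finite set of
relations. Over a finite domain every such problem is in P or NP-complete, as
conjectured by Feder and Vardi~\cite{FV} and proved by Bulatov~\cite{Bulatov}
and Zhuk~\cite{Zhuk}. Over infinite domains, a natural starting point is the
problem of solving linear equations over $\Q$, and one asks which relations
can be added to it without losing tractability.

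Bodirsky, Jonsson, and von Oertzen~\cite{BJO} answered this for the first-order
expansions $\Gamma$ of $(\Q;+)$, and for those of $(\Q;f)$ where
$f(a,b,c)=a-b+c$. Their main results, Theorems~4.5 and~5.5 of~\cite{BJO},
concern definability. In both settings, all relations of $\Gamma$ are
quantifier-free Horn definable in the base structure, or all non-empty ones
contain the zero tuple, or $\Gamma$ defines every first-order definable relation
of the base structure by a primitive positive formula. Jonsson and
Thapper~\cite{JT} later extended the complexity dichotomy for $(\Q;+)$ to
semilinear relations, and Bodirsky, Martin, Mamino, and Mottet~\cite{BMMM}
obtained one over the integers. These later works classify complexity in larger
classes, with correspondingly longer arguments. For the two definability
theorems, the simplest proofs we know of are the original ones.

For $(\Q;+)$, the original proof first obtains $\neq$ from a relation of
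minimal arity. It then uses $\neq$ to define the relation
$y\neq z\wedge(x=y\vee x=z)$. To get from there to arbitrary Boolean
combinations, it invokes the classification of equality constraint
languages~\cite{BK08}, which is proved with polymorphisms of
$\omega$-categorical structures. For $(\Q;f)$ the argument starts again, with a
theorem on 2-transitive structures from~\cite{BK10} and two further
definability lemmas.

In this article we prove both theorems in full without these tools. For
$(\Q;+)$ the proof consists of three formulas.
\begin{enumerate}
\item If $R$ contains $p$ but not the zero tuple, then $R(xp)$ says $x\neq0$.
\item If $R$ is not Horn, then a suitable plane section of $R$ contains the two
coordinate axes, except perhaps the origin, and is covered by finitely many
lines. A large grid with spacings $x$ and $y$ fits into such a set exactly when
$xy=0$.
\item With $x\neq0$ and $xy=0$, any clause can be written down directly, using
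one auxiliary variable for each literal.
\end{enumerate}
The affine theorem then follows by using one of the free variables as the
origin. Apart from these steps we only need quantifier elimination for
$(\Q;+)$, whose short proof is included. Two auxiliary results of~\cite{BJO}
play no role here and are not reproved: the quartic running time (up to
logarithmic factors) in its Proposition~3.1, and its Lemma~5.3 on structures
with few definable binary relations.

Several ingredients come from earlier work. The plane in the second step,
spanned by two witnesses for an irredundant clause, is the one used
in~\cite[Lemma~4.4]{BJO}, where such reduced formulas are credited
to~\cite{BCP}. Formulas of the form $R(xp)$ occur in~\cite[Lemma~10]{BMMM}, and
the proof of Proposition~4 of that paper removes exceptional points with a
conjunction along an arithmetic progression. The fact about grids is classical
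(compare~\cite{Alon}), and so are the ideas of encoding a disjunction by
selector variables and of choosing an origin in an affine space. Our
contribution is to make $xy=0$ the intermediate relation: the grid formula
reaches it in one step, without $\neq$, and one more step leads from it and
$\neq$ to all clauses.

Section~\ref{sect:prelim} fixes terminology, and Section~\ref{sect:tract}
recalls the algorithm for Horn constraints, which is needed only for the
complexity corollaries. The two theorems are proved in Sections~\ref{sect:q}
and~\ref{sect:affine}. Section~\ref{sect:conc} records what else the proof
gives.

\section{Preliminaries}\label{sect:prelim}

All definitions are without parameters, and all relations have positive arity.
In $(\Q;+)$ and $(\Q;f)$ the symbols $+$ and $f$ are function symbols, so atomic
formulas are equations between terms. A \emph{first-order expansion} of one of
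these structures $\Delta$ is a relational structure with domain $\Q$ whose
relations are first-order definable in $\Delta$ and include the graph of the
operation of $\Delta$. Its signature may be infinite.

A formula is \emph{primitive positive} (\emph{pp}) if it is built from atomic
formulas, including equalities, by conjunction and existential quantification.
A \emph{Horn definition} is a quantifier-free definition in conjunctive normal
form with at most one positive literal in each clause. For $\Gamma$ of finite
signature, $\CSP(\Gamma)$ is the problem of deciding the truth of pp-sentences
in $\Gamma$.

A \emph{linear form} is an expression $r_1x_1+\dots+r_kx_k$ with $r_i\in\Q$.
Every atomic formula of $(\Q;+)$ or $(\Q;f)$ is equivalent to $t=0$ for a linear
form $t$. Conversely, $t=0$ is equivalent to an atomic formula of $(\Q;+)$:
clear denominators, move the negative summands to the other side, and add $x_1$
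to both sides so that neither is empty. We therefore write clauses over
$(\Q;+)$ as
\begin{equation}\label{eq:clause}
t_1=0\ \vee\dots\vee\ t_m=0\ \vee\ s_1\neq0\ \vee\dots\vee\ s_n\neq0
\tag{$*$}
\end{equation}
with linear forms $t_i$ and $s_j$. The following facts are standard.

\begin{lemma}\label{lem:basic}
Let $R\subseteq\Q^k$ be first-order definable in $(\Q;+)$.
\begin{enumerate}
\item[(a)] $R$ is defined by a conjunction of clauses of the
form~\eqref{eq:clause}.
\item[(b)] If $p\in R$ and $\lambda\in\Q\setminus\{0\}$, then $\lambda p\in R$.
\item[(c)] If $R$ is pp-definable in a first-order expansion $\Gamma$ of
$(\Q;+)$, then so is $R(t_1,\dots,t_k)$, for all linear forms $t_1,\dots,t_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) It suffices to eliminate $\exists y$ in front of a conjunction of literals.
If $y$ has a non-zero coefficient in one of the equations, solve for $y$ and
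substitute. Otherwise each literal involving $y$ excludes just one value of $y$,
and these literals can be dropped because $\Q$ is infinite.

(b) Multiplication by $\lambda$ is an automorphism of $(\Q;+)$.

(c) Use $\exists z_1,\dots,z_k.\ R(z_1,\dots,z_k)\wedge\bigwedge_i z_i=t_i$.
Write each equation as an atomic formula of $(\Q;+)$, and name its subterms by
existentially quantified variables.
\end{proof}

By (c), we may use linear forms as arguments in pp-definitions, and we do so
from now on.

\section{Tractability}\label{sect:tract}

The algorithm below is the usual propagation procedure for Horn constraints;
see~\cite{JB} and~\cite[Section~3]{BJO}.

\begin{proposition}\label{prop:tract}
Let $\Gamma$ be a structure on $\Q$ with finitely many relations. If all of them
have Horn definitions in $(\Q;+)$, or if all the non-empty ones contain the zero
tuple, then $\CSP(\Gamma)$ is in P.
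\end{proposition}
\begin{proof}
In the second case, an instance is true exactly when it mentions no empty
relation. In the first case, rewrite the instance as a set of
clauses~\eqref{eq:clause} with $m\le1$, in $N$ variables. We maintain a subspace
$V$ that contains all solutions, starting with $V=\Q^N$. Call a clause
\emph{active} if all its forms $s_j$ vanish on $V$. If an active clause has no
positive literal, reject. If an active clause has a positive literal $t=0$ and
$t$ does not vanish on $V$, replace $V$ by $V\cap\ker t$ and repeat. If neither
happens, accept.

There are at most $N$ replacements. Since $V$ is always given by equations from
the clauses, each test takes polynomial time by Gaussian
elimination~\cite{Edmonds}. Rejection is correct because all solutions lie in
$V$. Suppose the algorithm accepts. As $V$ is not a finite union of proper
subspaces, it has a point at which each form in the clauses is non-zero, unless
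that form vanishes on all of $V$. This point satisfies the positive literal of
every active clause and a negative literal of every other clause.
\end{proof}

\section{The Additive Group of the Rationals}\label{sect:q}

Throughout this section, $\Gamma$ is a first-order expansion of $(\Q;+)$. Each
subsection contains one of the three formulas.

\subsection{Definability of $x\neq0$}

\begin{lemma}\label{lem:nonzero}
If a non-empty relation $R$ of $\Gamma$ omits the zero tuple, then $x\neq0$ is
pp-definable in $\Gamma$.
\end{lemma}
\begin{proof}
Pick $(p_1,\dots,p_k)\in R$. The formula
\begin{equation}\label{eq:one}
R(p_1x,\dots,p_kx)
\end{equation}
fails for $x=0$ by assumption, and holds for $x\neq0$ by
Lemma~\ref{lem:basic}(b).
\end{proof}

\subsection{Definability of $xy=0$}

We write $xy=0$ for the binary relation $x=0\vee y=0$.

\begin{lemma}\label{lem:grid}
If a relation $R$ of $\Gamma$ has no Horn definition in $(\Q;+)$, then $xy=0$ is
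pp-definable in $\Gamma$.
\end{lemma}
\begin{proof}
Define $R$ by a conjunction of clauses with as few occurrences of literals as
possible. One of its clauses~\eqref{eq:clause} has $m\geq2$. Deleting the
literal $t_1=0$ from this clause makes the relation strictly smaller, so some
$p\in R$ satisfies no other literal of the clause. Likewise, some $q\in R$
satisfies no literal of the clause other than $t_2=0$. Hence every $s_j$
vanishes at both $p$ and $q$, and no $t_i$ does. The relation
\[
P=\{(a,b)\in\Q^2\mid ap+bq\in R\}
\]
is pp-definable in $\Gamma$ and has two properties.
\begin{enumerate}
\item[(i)] $P$ contains $(a,0)$ and $(0,a)$ for all $a\neq0$, by
Lemma~\ref{lem:basic}(b).
\item[(ii)] $P$ is covered by $m$ lines. Indeed, if $(a,b)\in P$, then $ap+bq$
satisfies the clause but none of its negative literals. So
$a\,t_i(p)+b\,t_i(q)=0$ for some $i\le m$, and this is the equation of a line
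because $(t_i(p),t_i(q))\neq(0,0)$.
\end{enumerate}
We claim that $xy=0$ is equivalent to
\begin{equation}\label{eq:two}
\exists u,v.\ \bigwedge_{i=0}^{m}\ \bigwedge_{j=0}^{m} P(u+ix,\ v+jy).
\end{equation}
If $y=0$, take $v=0$ and any $u\notin\{0,-x,\dots,-mx\}$, and apply (i). The
case $x=0$ is symmetric. If $x\neq0$ and $y\neq0$, then for all $u,v$ the points
$(u+ix,v+jy)$ form a grid of $(m+1)^2$ distinct points. A line contains at most
$m+1$ of them, since it is vertical or meets each column at most once. So $m$
lines do not cover the grid, and \eqref{eq:two} fails by (ii).
\end{proof}

\paragraph{Example.}
Let $P$ consist of the two axes and the diagonal, with the origin removed. Then
(i) and (ii) hold with $m=3$. Formula~\eqref{eq:two} does two jobs at once: it
discards the diagonal and it restores the origin.

\subsection{Classification Result}

\begin{theorem}[{\cite[Theorem~4.5]{BJO}}]\label{thm:q}
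Every first-order expansion $\Gamma$ of $(\Q;+)$ has at least one of the
following properties.
\begin{itemize}
\item All relations of $\Gamma$ have quantifier-free Horn definitions in
$(\Q;+)$.
\item The zero tuple belongs to all non-empty relations of $\Gamma$.
\item All relations that are first-order definable in $(\Q;+)$ are pp-definable
in $\Gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
If the first two properties fail, then $x\neq0$ and $xy=0$ are pp-definable in
$\Gamma$, by Lemmas~\ref{lem:nonzero} and~\ref{lem:grid}. By
Lemma~\ref{lem:basic}(a), it remains to pp-define a single
clause~\eqref{eq:clause}. Consider
\begin{equation}\label{eq:three}
\exists u_1,\dots,u_m,v_1,\dots,v_n.\ \
\bigwedge_{i=1}^m u_it_i=0\ \wedge\
\bigwedge_{j=1}^n v_j(v_j-s_j)=0\ \wedge\
\sum_{i=1}^m u_i+\sum_{j=1}^n v_j\neq0 .
\end{equation}
Each conjunct applies $xy=0$ or $x\neq0$ to linear forms, so the relation
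defined by~\eqref{eq:three} is pp-definable in $\Gamma$. If the clause is false,
then all $t_i$ are non-zero and all $s_j$ are zero. This forces all $u_i$ and
$v_j$ to be zero, and the last conjunct fails. If the clause is true, choose one
true literal. Put $u_i=1$ if it is $t_i=0$, put $v_j=s_j$ if it is $s_j\neq0$,
and set the other quantified variables to zero. Then all conjuncts hold. Thus
\eqref{eq:three} is equivalent to the clause.
\end{proof}

\begin{corollary}\label{cor:q}
Let $\Gamma$ be a first-order expansion of $(\Q;+)$ with finite signature. If
$\Gamma$ has one of the first two properties in Theorem~\ref{thm:q}, then
$\CSP(\Gamma)$ is in P. If it has neither, then $\CSP(\Gamma)$ is NP-hard.
\end{corollary}
\begin{proof}
The first statement is Proposition~\ref{prop:tract}. For the second, note that a
graph $(W,E)$ is 3-colourable if and only if
\[
\bigwedge_{w\in W}(x_w=a\vee x_w=b\vee x_w=c)\ \wedge\
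\bigwedge_{\{w,w'\}\in E}x_w\neq x_{w'}
\]
has a solution in $\Q$ for the variables $a,b,c,x_w$. By Theorem~\ref{thm:q},
both kinds of conjunct have fixed pp-definitions in $\Gamma$. Substituting them
reduces 3-colourability, which is NP-hard~\cite{GJ}, to $\CSP(\Gamma)$ in
polynomial time.
\end{proof}

\section{The Affine Line over the Rationals}\label{sect:affine}

Recall that $f(a,b,c)=a-b+c$. We reduce the affine case to
Theorem~\ref{thm:q}.

\subsection{Transfer of Definitions}

Let $\Gamma$ be a first-order expansion of $(\Q;f)$, and let
$\phi(x_1,\dots,x_k)$ be a formula that uses $+$ and relations of $\Gamma$, and
in which $x_1$ is never quantified. Let $\phi^*$ be the result of replacing
every sum $s+t$ in $\phi$ by $f(s,x_1,t)$.

\begin{lemma}\label{lem:transfer}
If the relation $R$ defined by $\phi$ is first-order definable in $(\Q;f)$, then
$\phi^*$ also defines $R$.
\end{lemma}
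\begin{proof}
Fix $a\in\Q^k$. Then $\phi^*(a)$ says that $\phi(a)$ holds when $+$ is read as
$x\oplus y=f(x,a_1,y)$. The translation $\tau(x)=x-a_1$ is an automorphism of
$(\Q;f)$, so it maps $R$ and each relation of $\Gamma$ onto itself. Moreover,
$\tau(x\oplus y)=\tau(x)+\tau(y)$. Hence $\tau$ is an isomorphism from
$(\Gamma,\oplus)$ to $(\Gamma,+)$, and
\[
\phi^*(a)\iff\phi(\tau(a))\iff\tau(a)\in R\iff a\in R.\qedhere
\]
\end{proof}

\subsection{Classification Result}

\begin{theorem}[{\cite[Theorem~5.5]{BJO}}]\label{thm:affine}
Every first-order expansion $\Gamma$ of $(\Q;f)$ has at least one of the
following properties.
\begin{itemize}
\item All relations of $\Gamma$ have quantifier-free Horn definitions in
$(\Q;f)$.
\item The zero tuple belongs to all non-empty relations of $\Gamma$.
\item All relations that are first-order definable in $(\Q;f)$ are pp-definable
in $\Gamma$.
\end{itemize}
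\end{theorem}
\begin{proof}
Every relation that is definable in $(\Q;f)$ is definable in $(\Q;+)$. So adding
the graph of $+$ to $\Gamma$ gives a first-order expansion $\Gamma^+$ of
$(\Q;+)$, to which Theorem~\ref{thm:q} applies. The map $\phi\mapsto\phi^*$
takes quantifier-free Horn formulas over $(\Q;+)$ to quantifier-free Horn
formulas over $(\Q;f)$, and pp-formulas over $\Gamma^+$ to pp-formulas over
$\Gamma$. By Lemma~\ref{lem:transfer}, the first and third properties therefore
pass from $\Gamma^+$ to $\Gamma$. The second does so trivially.
\end{proof}

\begin{corollary}
Let $\Gamma$ be a first-order expansion of $(\Q;f)$ with finite signature. If
$\Gamma$ has one of the first two properties in Theorem~\ref{thm:affine}, then
$\CSP(\Gamma)$ is in P. If it has neither, then $\CSP(\Gamma)$ is NP-hard.
\end{corollary}
\begin{proof}
A Horn definition in $(\Q;f)$ can be rewritten, atom by atom, as one in
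$(\Q;+)$, so Proposition~\ref{prop:tract} gives the first statement. The two
relations used in the proof of Corollary~\ref{cor:q} are definable from equality
alone, so Theorem~\ref{thm:affine} and the same reduction give the second.
\end{proof}

\section{Concluding Remarks}\label{sect:conc}

Unlike its counterpart~\cite[Lemma~4.4]{BJO}, Lemma~\ref{lem:grid} does not
need $\neq$. It thus also gives information when the CSP is trivial: every
first-order expansion of $(\Q;+)$ with a relation that is not Horn definable
pp-defines $x=y\vee u=v$, even if all its relations contain the zero tuple.

The proof of Theorem~\ref{thm:q} uses division only to eliminate quantifiers.
For quantifier-free definable relations of $(\mathbb Z;+)$, all parts of
Lemma~\ref{lem:basic} hold with integer coefficients and scalars, and the
witnesses in \eqref{eq:two} and \eqref{eq:three} can be taken to be integers.
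So Theorem~\ref{thm:q} holds for $(\mathbb Z;+)$ if `first-order' is replaced by
`quantifier-free' in both the hypothesis and the conclusion. The corresponding
complexity statement appears in~\cite[Section~6]{BJO}. Our argument does not
cover congruences, because a clause with a congruence need not confine a plane
section to finitely many lines. For the complexity classification in that
setting we refer to~\cite{BMMM}.

\end{document}
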